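# CONSISTENCY OF BAYES ESTIMATORS OF A BINARY REGRESSION FUNCTION UNDER AN ARBITRARY COVARIATE DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

Can the distribution of the covariates cause a Bayes procedure to overfit? Coram and Lalley proved that, for uniformly distributed covariates, a uniform mixture prior on step functions has an $L^1$-consistent posterior at every binary regression function $f\not\equiv1/2$, for every infinitely supported law $\nu$ of the number of jumps. We extend this theorem to an arbitrary covariate distribution $\mu$, with almost sure exponential convergence, under a condition that is necessary and sufficient. When $\mu$ has a nonzero absolutely continuous part, the condition is that this part charge the set $\{f\ne1/2\}$. Without it the posterior can be inconsistent, even for smooth $f\not\equiv 1/2$ and nonatomic $\mu$ of full support. We also characterize exponential consistency for each fixed $\nu$, and show that $\nu$ gives consistency for all $\mu$ and $f$ if and only if it has an exponential moment. The posterior mean is strongly consistent for all $\nu$, $\mu$ and $f$.

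## 1. Introduction.

### 1.1. *Consistency without a complexity penalty.*

A prior that charges every Kullback–Leibler neighborhood of the truth has a weakly consistent posterior [12]. To obtain consistency in $L^1$, one usually also requires complex models to have exponentially small prior probability [3, 14]. In binary regression, Diaconis and Freedman [7, 8] and Coram and Lalley [5] found hierarchical priors that need no such penalty, unless the regression function is identically $1/2$.

The theorem of Coram and Lalley is proved for uniformly distributed covariates. The posterior, however, is computed without reference to the covariate distribution, which is normally unknown. We determine what becomes of their theorem when nothing is assumed about that distribution.

### 1.2. *Binary regression with arbitrary covariates.*

Let $\mu$ be a Borel probability measure on $[0,1]$, and let $f:[0,1]\to[0,1]$ be a Borel function. Under $P_f$ the pairs $(X_i,Y_i)$ are i.i.d., $X_i$ has law $\mu$, and $Y_i$ given $X_i$ is Bernoulli with mean $f(X_i)$. Write $\|h\|=\int|h|\,d\mu$.

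A *hierarchy prior* is a probability distribution $\nu$ on $\{0,1,2,\dots\}$ with infinite support. To draw a function $g$ from the *uniform mixture prior* $\pi^\nu$ of [4, 5], draw $M$ from $\nu$, cut $[0,1]$ into $M+1$ *cells* at $M$ independent uniform *split points*, and give the cells independent uniform heights in $[0,1]$. Let $\pi_m$ be the prior given $M=m$, and let $\Pi_n$ be the posterior after $n$ observations.

The posterior is *consistent* at $f$ if $\Pi_n\{\|g-f\|>\varepsilon\}\to0$ in $P_f$-probability for each $\varepsilon>0$. It is *exponentially consistent* if for each $\varepsilon>0$ there is $c>0$ such that, $P_f$-almost surely,
$$\Pi_n\{\|g-f\|>\varepsilon\}\le e^{-cn}\qquad\text{for all large }n.$$

Our criterion concerns the *signal set*
$$A=\{x:f(x)\ne1/2\}.$$
Let $D_k(x)$ be the dyadic interval of length $2^{-k}$ containing $x$. Cells and dyadic intervals are closed on the left and open on the right, except that the last one contains $1$.

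DEFINITION. A Borel set $S$ is *thick* if, whenever $k_j\ge0$ and $n_j\to\infty$ are integers such that $n_j\mu(D_{k_j}(x))\to\infty$ in $\mu$-measure on $S$, the same holds on all of $[0,1]$.

Thus $S$ is thick if any histogram whose bins are well populated on $S$ has well populated bins nearly everywhere. Say that $f$ is *essentially a step function* if $[0,1]$ is a finite union of intervals, single points allowed, on each of which $f$ is $\mu$-a.e. constant. The main result is the following.

THEOREM 1. *Let $\mu$ and $f$ be arbitrary.*

(a) *If $A$ is thick, the posterior is exponentially consistent at $f$ for every hierarchy prior.*

(b) *If $A$ is not thick, exponential consistency fails for some hierarchy prior. If, in addition, $f$ is not essentially a step function, then there are a hierarchy prior, a number $\varepsilon>0$ and a sequence $n_j\to\infty$ such that $\Pi_{n_j}\{\|g-f\|\le\varepsilon\}\to0$ in $P_f$-probability.*

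Thick sets are easily identified in the main cases. Let $\mu_{ac}$ be the absolutely continuous part of $\mu$.

PROPOSITION 1. (i) *If $\mu_{ac}\ne0$, then $S$ is thick if and only if $\mu_{ac}(S)>0$.*

(ii) *If $\mu$ is purely atomic, every Borel set is thick.*

(iii) *If $\mu$ makes the binary digits i.i.d. Bernoulli-$p$, where $0<p<1$, then every set of positive $\mu$-measure is thick.*

For uniform $\mu$, Theorem 1(a) gives the main theorem of [5], with almost sure exponential convergence in place of convergence in probability. It gives the same conclusion for every absolutely continuous $\mu$ with $\mu(A)>0$, and for many singular $\mu$.

It is remarked without proof in [5], Section 1.2, that the theorem there would hold for every $\mu$ charging all intervals. Part (b) shows that this is not so. Let $\mu$ be Lebesgue measure on $[0,1/2]$, and on $[1/2,1]$ a rescaled copy, of mass $1/2$, of the law in (iii) with $p=1/3$. Let $f$ be smooth, equal to $1/2$ on $[0,1/2]$, and strictly increasing on $[1/2,1]$. Then $\mu_{ac}(A)=0$, so the posterior is inconsistent for some $\nu$. By Theorem 3(a) below the error lies in $[0,1/2]$, so consistency also fails in the $L^1$-norm of Lebesgue measure.

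One may then ask which hierarchy priors are safe for all covariate distributions.

THEOREM 2. *For a hierarchy prior $\nu$ the following are equivalent.*

(i) *$\sum_m e^{cm}\nu_m<\infty$ for some $c>0$.*

(ii) *The posterior is exponentially consistent for every $\mu$ and $f$.*

(iii) *The posterior is consistent whenever $\mu$ is nonatomic, $\mu$ is at least one half of Lebesgue measure, and $\mu(A)>0$.*

Two weaker forms of consistency need no hypothesis, not even $f\not\equiv1/2$.

THEOREM 3. *For every hierarchy prior, every $\mu$ and every $f$, the following hold $P_f$-almost surely.*

(a) *For each $\varepsilon>0$, the probability $\Pi_n\{\int_A|g-f|\,d\mu>\varepsilon\}$ tends to zero exponentially fast.*

(b) *The posterior mean $\hat f_n=\int g\,d\Pi_n$ satisfies $\|\hat f_n-f\|\to0$.*

### 1.3. *Relation to other work.*

The closest earlier result is that of Coram and Lalley [5]. Their proof computes the exponential decay of predictive probabilities by a subadditivity argument, and they note that it can be extended to almost sure convergence. We do not use their results. The special role of $1/2$, the inconsistency it can cause, and the division of the models into zones go back to Diaconis and Freedman [7, 8].

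Coram [4] deduced consistency from [3] for hierarchy priors with superexponential tails. As discussed in [5], Walker's method [14] calls for exponential tails. The sufficiency of (i) in Theorem 2 is therefore of a familiar kind, and the new assertion is its necessity. Contraction rates for related priors, when the truth is a step function, are studied in [11, 13]. Barron [1] and Xing and Ranneby [16] give abstract necessary and sufficient conditions for exponential consistency, whereas ours are explicit in $\mu$, $A$ and $\nu$. For the posterior mean, Kullback–Leibler support alone is known to give convergence in the Cesàro sense ([10], Chapter 6).

Lemmas 2 and 3 below are versions of the testing arguments of Schwartz [12] and Barron [1]. The use of tests involving order $n$ intervals comes from Barron [1, 2]. The view that inconsistency is caused by functions close to the truth weakly, but not strongly, is developed by Walker, Lijoi and Prünster [15].

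### 1.4. *Overfitting and effective complexity.*

For $m\ge0$, choose $k$ with $2^k\le m+1<2^{k+1}$, and let $\mathcal D_m$ be the partition of $[0,1]$ into dyadic intervals of length $\ell_m=2^{-k}$. We call these intervals *bins*. Let $\rho_m(x)$ be the $\mu$-measure of the bin containing $x$, and define
$$\mu_{m,n}(dx)=\min\Big\{1,\frac1{n\rho_m(x)}\Big\}\mu(dx),\qquad \kappa_{m,n}=\mu_{m,n}([0,1])=\sum_{I\in\mathcal D_m}\min\Big\{\mu(I),\frac1n\Big\}.$$
So $\mu_{m,n}$ is $\mu$ with the mass of each bin capped at $1/n$. For uniform $\mu$, the number $\kappa_{m,n}$ is of order $\min\{1,(m+1)/n\}$. In general it is the right substitute for the ratio $m/n$: we shall see that model $m$ overfits exactly when $\kappa_{m,n}$ is not small.

A draw from $\pi_m$ averages to $1/2$ against $\mu_{m,n}$, with exponentially high probability. If $\mu_{m,n}(A)$ is not small, one linear statistic detects this, and the posterior discards the model. The models that overfit without being detected form the *window*
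$$W_n(\varepsilon,\delta)=\{m:\ \kappa_{m,n}\ge\varepsilon,\ \ \mu_{m,n}(A)\le\delta\}.$$
On the exponential scale, only the hierarchy prior can exclude them.

THEOREM 4. *Fix $\nu$, $\mu$ and $f$. The posterior is exponentially consistent at $f$ if and only if for every $\varepsilon>0$ there is $\delta>0$ such that*
$$\nu(W_n(\varepsilon,\delta))\le e^{-\delta n}\qquad\text{for all large }n.\tag{1}$$

Theorems 1 and 4 are proved in Section 4, Theorem 2 in Section 5, and Theorem 3 in Section 6.

### 1.5. *Ordinary and exponential consistency.*

Theorem 4 characterizes exponential consistency only. Theorem 1 also decides whether ordinary consistency holds for every $\nu$, unless $f$ is essentially a step function and $A$ is not thick. The Appendix settles that case when $\mu$ has a Hölder continuous distribution function. We leave it open for other $\mu$.

## 2. Preliminaries.

### 2.1. *Capped measures and thick sets.*

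The bins have length $1/(m+1)\le\ell_m<2/(m+1)$, and the partitions $\mathcal D_m$ are nested. The measure $\mu_{m,n}$ is nondecreasing in $m$ and nonincreasing in $n$, and
$$\kappa_{m,n}\le(m+1)/n.\tag{2}$$
For every Borel set $S$ and every $T\ge1$,
$$T^{-1}\mu(S\cap\{n\rho_m\le T\})\le\mu_{m,n}(S)\le\mu(S\cap\{n\rho_m\le T\})+T^{-1}.\tag{3}$$
Hence $n_j\rho_{m_j}\to\infty$ in measure on $S$ if and only if $\mu_{m_j,n_j}(S)\to0$. It follows that $A$ is thick if and only if
$$\text{for every }\varepsilon>0\text{ there is }\delta>0\text{ with }W_n(\varepsilon,\delta)=\varnothing\text{ for all large }n.\tag{4}$$

PROOF OF PROPOSITION 1. (i) By the martingale differentiation theorem ([9], Section 4.3), $2^k\mu(D_k(x))$ has a finite limit $\mu_{ac}$-a.e., and tends to infinity a.e. for the singular part of $\mu$. If $\mu_{ac}(S)=0$, the choice $k_j=j$, $n_j=2^j$ shows that $S$ is not thick.

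If $\mu_{ac}(S)>0$, then $\sup_k2^k\mu(D_k(x))$ is bounded on a subset of $S$ of positive measure. Divergence in measure on $S$ therefore forces $n_j2^{-k_j}\to\infty$. For each $T$ we then have $\mu\{x:n_j\mu(D_{k_j}(x))\le T\}\le 2^{k_j}T/n_j\to0$.

(ii) At every atom $x$ we have $n_j\mu(D_{k_j}(x))\ge n_j\mu\{x\}\to\infty$.

(iii) Given $\varepsilon>0$, choose a dyadic interval $D$, of length $2^{-l}$ say, with $\mu(S\mid D)\ge1-\varepsilon$. Changing the first $l$ digits carries $\mu(\cdot\mid D)$ to $\mu(\cdot\mid D')$, for any dyadic $D'$ of the same length. It changes $\mu(D_k(x))$ by a factor of at most $\min(p,1-p)^{-l}$, uniformly in $k$. Divergence in measure on $S$ thus gives $\limsup_j\mu\{x:n_j\mu(D_{k_j}(x))\le T\}\le\varepsilon$ for each $T$. $\square$

### 2.2. *Likelihood ratios and negligible events.*

Let $R_n(g)$ be the likelihood ratio of $g$ to $f$ for the first $n$ observations, and set
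$$L_{m,n}=\int R_n\,d\pi_m,\qquad L_n=\sum_m\nu_mL_{m,n}.$$
Then $d\Pi_n=R_n\,d\pi^\nu/L_n$. For any event $B$ determined by these observations, $E_f[R_n(g);B]\le P_g(B)$. In particular, any mixture $L$ of the $R_n(g)$ satisfies $E_f(\log L)^+\le E_fL\le1$. Markov's inequality for $(\log L)^-$ gives
$$P_f\{L<e^{-z}\}\le\frac{1+E_f[-\log L]}{z},\qquad z>0.\tag{5}$$

Let $\mathrm{kl}(p,q)$ be the Kullback–Leibler divergence between Bernoulli laws, and let $\mathrm{KL}(f,g)=\int\mathrm{kl}(f,g)\,d\mu$. For each $\gamma>0$ there is a step function $s$ with values in $(0,1)$, whose jump points lie in $(0,1)$ and are not atoms of $\mu$, such that
$$\|f-s\|<\gamma\quad\text{and}\quad\mathrm{KL}(f,s)<\gamma.\tag{6}$$
Indeed, truncating $f$ to $[a,1-a]$ costs at most $-\log(1-a)$ in both senses, and $\mathrm{kl}(p,\cdot)$ is $a^{-1}$-Lipschitz on $[a,1-a]$. The truncation can be approximated in $L^1(\mu)$ by a continuous function with values in $[a,1-a]$, and that function uniformly by a step function whose jumps avoid the atoms.

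Let $Q^\nu$ be the joint law of $g\sim\pi^\nu$ and data drawn from $P_g$. Consider events $E_n$ depending on $M$, the split points, $g$ and the first $n$ observations. Call them *negligible* if there is $c>0$ such that, $P_f$-a.s., $\Pi_n(E_n)\le e^{-cn}$ for all large $n$. Finite unions of negligible events are negligible.

LEMMA 2. *Suppose there are events $\Phi_n$, determined by the first $n$ observations, such that $\sum_nP_f(\Phi_n)<\infty$ and $Q^\nu(E_n\setminus\Phi_n)=O(e^{-cn})$ for some $c>0$. Then the events $E_n$ are negligible. In particular, events of exponentially small $Q^\nu$-probability are negligible.*

PROOF. Fix $\gamma>0$ and $s$ as in (6). After adding dummy jump points, we may assume that $s$ has $m$ of them, where $\nu_m>0$. Let $G$ be the set of $g$ with $m$ split points whose ordered split points and heights are within $\theta$ of those of $s$. Then $\pi^\nu(G)>0$, and $\sup_G\mathrm{KL}(f,g)<\gamma$ for small $\theta$. By Jensen's inequality,
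$$\log L_n\ge\log\pi^\nu(G)+\int\log R_n(g)\,\pi^\nu(dg\mid G).\tag{7}$$
The integral is a sum of $n$ i.i.d. variables with mean greater than $-\gamma$. Hence, a.s., $L_n\ge e^{-\gamma n}$ for large $n$.

On the other hand, $E_f[L_n\Pi_n(E_n);\Phi_n^c]\le Q^\nu(E_n\setminus\Phi_n)$. By Markov's inequality and the Borel–Cantelli lemma, a.s. $L_n\Pi_n(E_n)\le e^{-cn/2}$ for large $n$. Take $\gamma=c/4$. $\square$

LEMMA 3. *Let $\varepsilon>0$. The events $\{\sup_{h\in\mathcal H_n}|\int h(g-f)\,d\mu|>\varepsilon\}$ are negligible in each of the following cases.*

(a) *$\mathcal H_n$ consists of one nonrandom Borel function $h_n$ with $|h_n|\le1$.*

(b) *$\mathcal H_n$ consists of the indicators of unions of at most $\eta n$ intervals, where $\eta=\eta(\varepsilon)\in(0,1/4)$ is sufficiently small.*

PROOF. Let
$$\Phi_n=\Big\{\sup_{h\in\mathcal H_n}\Big|\frac1n\sum_{i\le n}Y_ih(X_i)-\int hf\,d\mu\Big|>\frac\varepsilon2\Big\}.$$
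If $|\int h(g-f)\,d\mu|>\varepsilon$ for some $h\in\mathcal H_n$, Hoeffding's inequality for that $h$ gives $P_g(\Phi_n^c)\le2e^{-n\varepsilon^2/8}$. By Lemma 2, it remains to show that $P_f(\Phi_n)$ is summable. In case (a) this is again Hoeffding's inequality.

In case (b), the Vapnik–Chervonenkis inequality ([6], Theorem 12.5) gives $P_f(\Phi_n)\le8s_ne^{-n\varepsilon^2/128}$, where $s_n$ is the shatter coefficient of the class. Unions of $r$ intervals have VC dimension $2r$, so $s_n\le\sum_{i\le2\eta n}\binom ni\le e^{nH(2\eta)}$, where $H$ is the binary entropy. Choose $\eta$ with $H(2\eta)<\varepsilon^2/128$. $\square$

### 2.3. *A law of large numbers for the prior.*

LEMMA 4. *For each $t\in(0,1)$ there are constants $K<\infty$ and $c>0$ with the following property. Let $m\ge0$ and $b>0$, and let $\lambda$ be a measure of total mass at most $1$ with $\lambda(I)\le1/b$ for all $I\in\mathcal D_m$.*

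(a) *There is a set $V$, determined by the split points, such that $\lambda(J\setminus V)\le2K/b$ for every cell $J$, and $\pi_m\{\lambda(V)>t\}\le e^{-cb}$.*

(b) *For every Borel function $\varphi:[0,1]^2\to[-1,1]$,*
$$\pi_m\Big\{\Big|\int\Big(\varphi(x,g(x))-\int_0^1\varphi(x,w)\,dw\Big)\lambda(dx)\Big|>3t\Big\}\le3e^{-cb}.$$

PROOF. Let $K$ be a power of $2$ with $e^{-K/2}\le t/4$, and let $c=t^2/(4K)$.

(a) If there are at most $K$ bins, take $V=\varnothing$. Otherwise $m\ge1$, so that $m\ell_m\ge1/2$. Group the bins into blocks of $K$ consecutive bins, and let $V$ be the union of the blocks containing no split point. A cell meets at most two of the other blocks, so $\lambda(J\setminus V)\le2K/b$.

Any $j$ given blocks all lie in $V$ with probability $(1-jK\ell_m)^m\le e^{-jK/2}$. For a block $B$ put $z_B=b\lambda(B)/K\le1$, so that $e^{z_B}-1\le2z_B$. Expanding the product below, we find
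$$Ee^{b\lambda(V)/K}=E\prod_B\big(1+(e^{z_B}-1)1_{\{B\subset V\}}\big)\le\prod_B(1+2z_Be^{-K/2})\le e^{tb/(2K)}.$$
Hence $\pi_m\{\lambda(V)>t\}\le e^{-tb/(2K)}\le e^{-cb}$.

(b) Condition on split points for which $\lambda(V)\le t$. The set $V$ contributes at most $2t$ to the integral. The rest is a sum over cells of independent centered variables, with ranges of length at most $2\lambda(J\setminus V)$. Since $\sum_J\lambda(J\setminus V)^2\le2K/b$, Hoeffding's inequality shows that this sum exceeds $t$ in absolute value with probability at most $2e^{-cb}$. $\square$

## 3. Beginning and middle zones.

These zones consist of the models for which $\kappa_{m,n}$ is small, and they can be treated together. We first show that, in any model, the posterior is accurate on the well populated bins.

PROPOSITION 5. *For each $\varepsilon>0$ there is $T\ge1$ such that the events*
$$\Big\{\int_{\{n\rho_M>T\}}|g-f|\,d\mu>\varepsilon\Big\}$$
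*are negligible. Outside these events, for every Borel set $S$,*
$$\int_S|g-f|\,d\mu\le\varepsilon+T\mu_{M,n}(S).\tag{8}$$

PROOF. Let $\eta=\eta(\varepsilon/4)$ be as in Lemma 3(b), let $T=6/\eta$, and fix a step function $s$ with $\|f-s\|\le\varepsilon/4$. The set $F=\{n\rho_M>T\}$ is a union of at most $n/T$ bins. Under the prior, given $M$, the number $Z$ of split points in $F$ is binomial with mean at most $2n/T$. Therefore
$$\pi^\nu\{Z>4n/T\}\le e^{-4n/T}e^{2(e-1)n/T}\le e^{-n/(2T)},$$
and these events are negligible.

If $Z\le4n/T$ and $n$ is large, then $F$ is a union of at most $\eta n$ intervals on each of which $g-s$ is constant. So Lemma 3(b) applies to both $F_+=F\cap\{g\ge s\}$ and $F_-=F\setminus F_+$. Outside negligible events,
$$\int_F|g-f|\,d\mu\le\Big|\int_{F_+}(g-f)\,d\mu\Big|+\Big|\int_{F_-}(g-f)\,d\mu\Big|+2\|f-s\|\le\varepsilon.$$
Inequality (8) now follows from (3). $\square$

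Conversely, a model of large effective complexity is almost never close to $f$.

LEMMA 6. *For each $\varepsilon\in(0,1]$, the events $\{\kappa_{M,n}\ge\varepsilon,\ \|g-f\|\le\varepsilon/10\}$ are negligible.*

PROOF. Suppose $\kappa_{m,n}\ge\varepsilon$. Apply Lemma 4(b) with $\lambda=\mu_{m,n}$, $b=n$, $\varphi(x,w)=|w-f(x)|$ and $3t=\varepsilon/8$. Since $\int_0^1|w-p|\,dw\ge1/4$ for all $p$, we get $\|g-f\|\ge\int|g-f|\,d\lambda\ge\varepsilon/8$, except with $\pi_m$-probability $3e^{-cn}$. The constant $c$ does not depend on $m$, so Lemma 2 applies. $\square$

Lemma 6 and inequality (8), with $S=[0,1]$, give the following.

COROLLARY 7. *The posterior is consistent if and only if $\Pi_n\{\kappa_{M,n}\ge\varepsilon\}\to0$ in probability for every $\varepsilon>0$. It is exponentially consistent if and only if the events $\{\kappa_{M,n}\ge\varepsilon\}$ are negligible for every $\varepsilon>0$.*

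## 4. The end zone.

The end zone consists of the models with $\kappa_{m,n}\ge\varepsilon$. The first proposition below says that the data exclude those outside the window. The second says that those inside it predict nearly as well as $f$, at some sample size comparable to $n$.

PROPOSITION 8. *For every $\delta>0$, the events $\{\mu_{M,n}(A)\ge\delta\}$ are negligible.*

PROPOSITION 9. *For all $\varepsilon,\gamma>0$ there are $\delta,\theta>0$ such that the following holds for all large $n$. For each $m\in W_n(\varepsilon,\delta)$ there is an integer $n'\in[\theta n,n]$ with*
$$\kappa_{m,n'}\ge\varepsilon\quad\text{and}\quad E_f[-\log L_{m,n'}]\le\gamma n'.$$

We deduce Theorems 4 and 1 from these propositions before proving them.

### 4.1. *Proofs of Theorems 4 and 1.*

PROOF OF THEOREM 4. Suppose that (1) holds. We have
$$\{\kappa_{M,n}\ge\varepsilon\}\subset\{M\in W_n(\varepsilon,\delta)\}\cup\{\mu_{M,n}(A)\ge\delta\}.$$
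Both events on the right are negligible, by Lemma 2 and Proposition 8. Corollary 7 gives exponential consistency.

Conversely, assume exponential consistency and fix $\varepsilon>0$. By Corollary 7 there is $c>0$ such that
$$P_f\big\{\Pi_n\{\kappa_{M,n}\ge\varepsilon\}>e^{-cn}\big\}\to0.\tag{9}$$
Take $\delta,\theta$ from Proposition 9 with $\gamma=c/16$. Decreasing $\delta$ only shrinks the window, so we may assume $\delta\le c\theta/8$.

Suppose that (1) fails for arbitrarily large $n$. For such $n$, the pigeonhole principle gives one value $n'$ that serves for all $m$ in a set $W'\subset W_n(\varepsilon,\delta)$ with
$$\nu(W')\ge e^{-\delta n}/n\ge e^{-cn'/4}.$$
Let $L'=\sum_{m\in W'}\nu_mL_{m,n'}/\nu(W')$. By convexity, $E_f[-\log L']\le cn'/16$. By (5), $L'\ge e^{-cn'/4}$ with probability at least $2/3$ when $n$ is large. Also $P_f\{L_{n'}>e^{cn'/4}\}\le e^{-cn'/4}$. So with probability at least $1/2$,
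$$\Pi_{n'}\{\kappa_{M,n'}\ge\varepsilon\}\ge\nu(W')L'/L_{n'}\ge e^{-3cn'/4}.$$
Since $n'\ge\theta n$, this contradicts (9). $\square$

PROOF OF THEOREM 1. Part (a) follows from (4) and Theorem 4.

Suppose that $A$ is not thick, and fix $\varepsilon$ for which (4) fails. Choose $n_j\ge j^2$ and $m_j\in W_{n_j}(\varepsilon,1/j)$. By (2), the $m_j$ can be taken strictly increasing. The hierarchy prior $\nu_{m_j}=2^{-j}$, $j\ge1$, violates (1) for every $\delta$. This proves the first assertion of (b).

Now suppose also that $f$ is not essentially a step function. For each $m$, the distance $d_m$ from $f$ to the step functions with $m$ split points is positive. Otherwise we could take an approximating sequence along which the ordered split points and the heights converge, and $f$ would be a.e. constant between the limiting split points.

Apply (8) with tolerance $d_m/2$, for an auxiliary hierarchy prior $\nu^*$ of full support. By (2), the events $\{M=m\}$ are negligible for the corresponding posterior $\Pi_n^*$. Since $\nu^*_mL_{m,n}=L_n^*\Pi^*_n\{M=m\}$ and $E_fL^*_n\le1$, there is $c_m>0$ with
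$$P_f\{L_{m,n}>e^{-c_mn}\}\to0\qquad(n\to\infty).\tag{10}$$

We choose a new sequence $(m_j,n_j)$ recursively, starting from $m_1=0$. Given $m_1<\dots<m_{j-1}$, let $c=\min_{i<j}c_{m_i}$. By Proposition 9, there are pairs $(m_j,n_j)$, with $n_j$ arbitrarily large, such that
$$\kappa_{m_j,n_j}\ge\varepsilon,\qquad E_f[-\log L_{m_j,n_j}]\le cn_j/j.$$
By (2), (5) and (10), we can take $n_j\ge j$ so large that $m_j>m_{j-1}$, that $2^je^{-cn_j/2}\le1/j$, and that with probability at least $1-4/j$,
$$L_{m_j,n_j}\ge e^{-cn_j/2}\quad\text{and}\quad\max_{i<j}L_{m_i,n_j}\le e^{-cn_j}.$$
Set $\nu_{m_j}=2^{-j}$. On the event just displayed, $\Pi_{n_j}\{M<m_j\}\le1/j$. But $M\ge m_j$ implies $\kappa_{M,n_j}\ge\varepsilon$. By Lemma 6, $\Pi_{n_j}\{\|g-f\|\le\varepsilon/10\}\to0$ in probability. $\square$

### 4.2. *Proof of Proposition 8.*

We may assume $\delta\le1$. Choose $a\in(0,1)$ with $\mu\{0<|f-1/2|<a\}\le\delta/2$. Put $t=a\delta/12$ and $\sigma=\operatorname{sign}(f-1/2)$.

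For each $n$ for which the event is nonempty, let $m_n$ be the least $m$ with $\mu_{m,n}(A)\ge\delta$, and let $\lambda_n=\mu_{m_n,n}$. Since $\lambda_n\le\mu$,
$$\int\sigma\,(f-1/2)\,d\lambda_n\ge a\delta/2=6t.$$
Thus the event $\{\mu_{M,n}(A)\ge\delta\}=\{M\ge m_n\}$ is contained in
$$\Big\{M\ge m_n,\ \Big|\int\sigma\,(g-1/2)\,d\lambda_n\Big|>3t\Big\}\cup\Big\{\Big|\int\sigma\,(g-f)\,d\lambda_n\Big|\ge3t\Big\}.$$
Because the partitions are nested, $\lambda_n$ gives mass at most $1/n$ to each bin of $\mathcal D_m$ for *every* $m\ge m_n$. By Lemma 4(b), the first event therefore has prior probability at most $3e^{-cn}$, and it is negligible. The second is negligible by Lemma 3(a), with $h_n=\sigma\,d\lambda_n/d\mu$. $\square$

### 4.3. *Proof of Proposition 9.*

For a step function $s$, let $\beta_m(s)$ be the probability under $\pi_m$ that $s$ is nonconstant on the cell containing an independent point $X\sim\mu$. If $d(x)$ is the distance from $x$ to the jump points of $s$, then
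$$\beta_m(s)\le\int\min\{1,2e^{-md(x)}\}\,\mu(dx),\tag{11}$$
since such a cell must extend a distance at least $d(x)$ to the left or right of $x$.

LEMMA 10. *For all $m,n\ge1$, all $T\ge1$ and every step function $s$ with values in $(0,1)$,*
$$\frac{E_f[-\log L_{m,n}]}n\le\mathrm{KL}(f,s)+\beta_m(s)+\mu(A\cap\{n\rho_m\le T\})+\mu\{T^{-1}<n\rho_m\le T\}+\frac6{\sqrt T}.$$

PROOF. By Jensen's inequality, it suffices to bound the expected negative log-likelihood ratio for fixed split points, with the heights integrated out, and then to average over the split points. That quantity is a sum over cells. A cell with $N$ observations and $k$ successes has predictive probability
$$\frac1{(N+1)\binom Nk}\ge\frac{w^k(1-w)^{N-k}}{N+1}\qquad\text{for every }w\in[0,1].$$
Take $w$ to be the value of $s$ if $s$ is constant on the cell, and $w=1/2$ otherwise. Given the covariates, the cell contributes at most $\log(N+1)+\sum\mathrm{kl}(f(X_i),w)$, the sum being over its observations. If it holds just one observation, with covariate outside $A$, it contributes exactly zero.

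Let $J_1$ and $I_1$ be the cell and the bin containing $X_1$, and let $N_1$ be the number of covariates in $J_1$. Since $\log(N+1)\le\sqrt N$ and $\mathrm{kl}(p,1/2)\le1$, symmetry gives
$$\frac{E_f[-\log L_{m,n}]}n\le\mathrm{KL}(f,s)+\beta_m(s)+E\big[N_1^{-1/2};\ N_1\ge2\text{ or }X_1\in A\big].\tag{12}$$

We next compare cells with bins. Sum over the pairs $(I,J)$ with $\mu(I\cap J)>0$, and bound $\mu(I\cap J)$ by $\mu(J)$ or by $\mu(I)$. This gives
$$E\frac{\mu(I_1)}{\mu(J_1)}\le\sum_I\mu(I)\,E\,\#\{J:J\cap I\ne\varnothing\}\le1+m\ell_m\le3,$$
$$E\frac{\mu(J_1)}{\mu(I_1)}\le E\sum_J\mu(J)\,\#\{I:I\cap J\ne\varnothing\}\le2+\frac{E|J_1|}{\ell_m}\le4.$$
In the last step we used that the cell containing $x$ has expected length $\int_0^1(1-|x-y|)^m\,dy\le2/(m+1)$.

Given $X_1$ and the split points, $N_1-1$ is binomial with parameters $n-1$ and $\mu(J_1)$. So the conditional mean of $1/N_1$ is at most $1/(n\mu(J_1))$, and the conditional probability that $N_1\ge2$ is at most $n\mu(J_1)$. Consequently
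$$E[N_1^{-1};\ n\mu(I_1)>T]\le3/T,\qquad P\{N_1\ge2,\ n\mu(I_1)\le1/T\}\le4/T.$$
By the Cauchy–Schwarz inequality, the last term of (12) is at most
$$\sqrt{3/T}+4/T+\mu(A\cap\{n\rho_m\le T\})+\mu\{T^{-1}<n\rho_m\le T\},$$
and the lemma follows. $\square$

PROOF OF PROPOSITION 9. Choose $s$ as in (6), with $\gamma/5$ in place of $\gamma$. Choose integers $T\ge2$ and $q$ with $6/\sqrt T\le\gamma/5$ and $1/q\le\gamma/5$. Put $\theta=T^{-2q}$ and $\delta=\gamma\theta/(5T)$. For large $n$, the integers
$$n_i=T^{2i}\lfloor\theta n\rfloor,\qquad1\le i\le q,$$
lie in $[\theta n,n]$.

Let $m\in W_n(\varepsilon,\delta)$. The $q$ sets $\{T^{-1}<n_i\rho_m\le T\}$ are disjoint, so one of them has measure at most $\gamma/5$. Let $n'$ be the corresponding $n_i$. Then $\kappa_{m,n'}\ge\kappa_{m,n}\ge\varepsilon$, and by (3),
$$\mu(A\cap\{n'\rho_m\le T\})\le\mu(A\cap\{n\rho_m\le T/\theta\})\le T\delta/\theta=\gamma/5.$$
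Finally, $m+1\ge\varepsilon n$ by (2), and the jump points of $s$ are not atoms. So (11) gives $\beta_m(s)\le\gamma/5$ for large $n$. Apply Lemma 10 with sample size $n'$. $\square$

## 5. Proof of Theorem 2.

By (2), $W_n(\varepsilon,\delta)\subset\{m\ge\varepsilon n-1\}$. So (i) implies (1), and hence (ii). Clearly (ii) implies (iii). Assuming that (i) fails, we construct a counterexample to (iii).

### 5.1. *Construction.*

Along some sequence of integers $m\to\infty$ we have $\omega_m:=1+\log(1/\nu_m)=o(m)$. Setting $n=\lceil\sqrt{m\omega_m}\,\rceil$ gives a sequence of pairs $(m,n)$ with
$$n\to\infty,\qquad m/n\to\infty,\qquad n^{-1}\log\nu_m\to0.\tag{13}$$

For $j\ge1$, let $a_j$ be proportional to $1/j!$, with $\sum a_j=1/2$. Put $\gamma_j=a_j/j$, so that $\sum_{i>j}a_i\le\gamma_j$. Choose nondegenerate closed intervals $F_j\subset(2^{-j},2^{-j+1})$ so short that
$$2|F_j|^{\gamma_j^3/2}\le e^{-1}.\tag{14}$$

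We select pairs $(m_j,n_j)$ from (13) recursively, with $m_{j+1}\ge3m_j$. Each pair is taken so far along the sequence that the estimates below hold. How far will depend only on the earlier pairs.

Let $k_j=\lceil\gamma_j^3n_j\rceil$, and divide $F_j$ into $2k_j$ equal parts. Let $\sigma_j$ be the law of
$$Z_j+\sum_{i\ge j}\xi_i/m_i,$$
where $Z_j$ is uniform on the midpoints of the parts and the $\xi_i$ are independent fair bits. Because $m_{i+1}\ge3m_i$, the measure $\sigma_j$ is nonatomic and its support $C_j$ is Lebesgue null. When $m_j/n_j$ is large, $C_j$ consists of $2k_j$ *clusters* of diameter at most $2/m_j$, one in the interior of each part. Define
$$\mu=\tfrac12\,\mathrm{Leb}+\sum_ja_j\sigma_j.$$
Let $f$ be alternately $1$ and $0$ on the clusters of each $C_j$, and $1/2$ elsewhere. Then $\mu$ and $f$ are as in (iii), with $\mu(A)=1/2$.

In the next two subsections $j$ is fixed, and we write $m,n,k,a,\gamma$ for $m_j,n_j,k_j,a_j,\gamma_j$.

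### 5.2. *Small models predict badly.*

Let $l\le n$. By (14), the $\pi_l$-probability that $F_j$ contains at least $k/2$ split points is at most $2^n|F_j|^{k/2}\le e^{-n}$.

Group the clusters of $C_j$ into $k$ consecutive pairs. If $F_j$ contains fewer than $k/2$ split points, then $g$ is constant on at least $k/2$ of the pairs. Each such pair contributes $a/(2k)$ to $\int_A|g-f|\,d\mu$, so this integral is at least $a/4$. Since $f$ takes only the values $0$ and $1$ on $A$,
$$E_fR_n(g)=\Big(1-\int_A|g-f|\,d\mu\Big)^n.$$
It follows that
$$E_f\sum_{l\le n}\nu_lL_{l,n}\le2e^{-an/4}.\tag{15}$$

### 5.3. *One large model predicts well.*

The set $C=C_1\cup\dots\cup C_j$ is covered by $r=2k+r'$ intervals $[z,z+2/m]$. Of the left endpoints $z$, exactly $2k$ are the midpoints in $F_j$. The other $r'$ are the possible values of $Z_i+\sum_{l=i}^{j-1}\xi_l/m_l$, for $i<j$, which are distinct and were determined by earlier choices. So we may assume $r\le3\gamma^3n$.

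Enlarge each covering interval by $\theta=(mn)^{-1/2}$ on both sides. Along (13) we have $n\theta\to0$ and $m\theta\to\infty$. We may therefore assume that the enlarged intervals are disjoint and lie in $(2^{-j},1)$. On each of them let $s=1-\gamma$ or $s=\gamma$, according as $f$ is $1$ or $0$ on the part of $C$ it covers. Let $s=1/2$ elsewhere.

Treat separately the measures $\sigma_i$ with $i\le j$, those with $i>j$, and Lebesgue measure. Far enough along (13), we obtain
$$\mathrm{KL}(f,s)\le2\gamma+\gamma+r(2\theta+2/m)\log(1/\gamma)\le4\gamma$$
and, by (11),
$$\beta_m(s)\le2e^{-m\theta}+\gamma+8r/m\le2\gamma.$$

Let $T=\gamma^{-2}$, and assume $m\ge2Tn$. At most $4r$ bins of $\mathcal D_m$ meet $C$. Those among them with mass at most $T/n$ have total mass at most $4rT/n\le12\gamma$.

Now consider the bins that miss $C$. In them $A$ has total mass at most $\sum_{i>j}a_i\le\gamma$. The Lebesgue component of $\mu$ gives each bin mass less than $1/m\le1/(2Tn)$. So if such a bin has mass above $1/(Tn)$, at least half of its mass comes from the $\sigma_i$ with $i>j$. The bins of this kind thus have total mass at most $2\gamma$.

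Lemma 10 now gives
$$E_f[-\log L_{m,n}]\le(4+2+13+14+6)\gamma n=39\gamma n.$$
We may also assume that $\gamma n\ge1$ and $\nu_m\ge e^{-an/16}$. By (5) with $z=an/16$,
$$P_f\{\nu_mL_{m,n}<e^{-an/8}\}\le640/j.\tag{16}$$

### 5.4. *Conclusion.*

Since $a_jn_j\ge j$, inequalities (15) and (16) show that $\Pi_{n_j}\{M\le n_j\}\to0$ in probability. If $l>n$, every bin $I\in\mathcal D_l$ has $\min\{\mu(I),1/n\}\ge|I|/2$, and so $\kappa_{l,n}\ge1/2$. By Lemma 6,
$$\Pi_{n_j}\{\|g-f\|\le1/20\}\to0\qquad\text{in }P_f\text{-probability}.$$
Thus (iii) fails. $\square$

## 6. The posterior mean.

Theorem 3(a) follows from (8), with $S=A$, and Proposition 8. For part (b), note that the posterior mean height of a cell containing no data is $1/2$, which is the correct value outside $A$. The difficulty comes from bins that contain a moderate number of observations.

PROPOSITION 11. *For all $\varepsilon\in(0,1)$ and $T\ge1$, the events*
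$$E_n=\big\{\mu(A^c\cap\{T^{-1}<n\rho_M\le T\})\ge\varepsilon\big\}$$
*are negligible.*

PROOF OF THEOREM 3(b). Let $O$ be the union of the cells containing at least one covariate. Under the posterior, given the split points, the heights of the other cells are uniform. Hence for $x\notin A$ we have $\hat f_n(x)-f(x)=\int(g(x)-f(x))1_O(x)\,d\Pi_n$. It follows that $\|\hat f_n-f\|\le\int\Delta\,d\Pi_n$, where $\Delta=\int_{A\cup O}|g-f|\,d\mu\le1$. Moreover,
$$\Delta\le\int_A|g-f|\,d\mu+\int_{\{n\rho_M>T\}}|g-f|\,d\mu+\mu(A^c\cap\{T^{-1}<n\rho_M\le T\})+\mu(O\cap\{n\rho_M\le T^{-1}\}).$$

Fix $\varepsilon\in(0,1)$ and take $T$ large. Outside negligible events, each of the first three terms is at most $\varepsilon$, by Theorem 3(a) and Propositions 5 and 11. For the fourth, condition on $M$ and apply Lemma 4(a) to the restriction of $\mu$ to $\{n\rho_M\le T^{-1}\}$, with $b=Tn$ and $t=\varepsilon$. Since $O$ consists of at most $n$ cells, this term is at most $\varepsilon+2K/T\le2\varepsilon$ outside negligible events. Hence $\limsup\|\hat f_n-f\|\le5\varepsilon$ a.s. $\square$

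PROOF OF PROPOSITION 11. We use the fact that the models in question predict a positive correlation between neighboring responses, whereas outside $A$ there is none.

Divide each bin of $\mathcal D_m$ into four equal *quarters*. Let $r_m$ be the number of quarters that contain at least two covariates lying outside $A$.

Suppose that $E_n$ occurs when $M=m$. The set $\{T^{-1}<n\rho_m\le T\}$ consists of at most $4Tn$ quarters, each of mass at most $T/n$. So at least $\varepsilon n/(2T)$ quarters $I$ have $\mu(I\setminus A)\ge\varepsilon/(8Tn)$. Each of these is counted in $r_m$ with probability bounded away from zero, for $n\ge2$. Thus $Er_m\ge2\alpha n$ for some $\alpha=\alpha(\varepsilon,T)\in(0,1)$. Moving one covariate changes $r_m$ by at most $1$, so the bounded differences inequality gives $P\{r_m<\alpha n\}\le e^{-2\alpha^2n}$. Under $Q^\nu$ the covariates are independent of $g$. By Lemma 2, it therefore suffices to show that the events $\{r_M\ge\alpha n\}$ are negligible.

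In each quarter counted by $r_m$, select the two observations of smallest index among those with covariates outside $A$. List these pairs from left to right as $(x_k,y_k),(x'_k,y'_k)$, with $x_k\le x_k'$, and set
$$S_m=\sum_{k\le r_m}(2y_k-1)(2y_k'-1),\qquad\Phi_n=\Big\{\max_mS_m>\tau n\Big\},\qquad\tau=\alpha^3/2^{13}.$$
Given the covariates, $S_m$ depends on $m$ only through the partition of the sample induced by the quarters. These partitions are nested, so there are at most $n$ of them. Under $P_f$ each $S_m$ is conditionally a sum of at most $n$ independent fair signs. Hence $P_f(\Phi_n)\le ne^{-\tau^2n/2}$.

Now work under $Q^\nu$, given $M=m$ and covariates with $r_m\ge\alpha n$. Put $v=2g-1$, and call a pair *separated* if $x_k$ and $x_k'$ lie in different cells. Each of the following statements fails with probability $O(e^{-cn})$, with constants depending only on $\alpha$.

1. We have $S_m\ge\sum_kv(x_k)v(x_k')-\tau n$. This is Hoeffding's inequality, given $g$.

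2. The separated pairs contribute at least $-\tau n$ to $\sum_kv(x_k)v(x_k')$. For such a pair, the cell of $x_k'$ lies to the right of the cell of $x_k$ and of the cells of all earlier pairs. Given the split points, these terms are therefore bounded martingale differences, and Azuma's inequality applies.

3. At least $\alpha n/4$ pairs are not separated. The number of split points in the $r_m$ quarters is binomial with mean at most $r_m/2$, so it exceeds $3r_m/4$ with probability at most $e^{-r_m/24}$.

4. At most $\alpha n/8$ indices $k$ have $|v(x_k)|<\alpha/16$. This is Lemma 4(b), with $\lambda=n^{-1}\sum_k\delta_{x_k}$, $b=n/4$, $\varphi(x,w)=1\{|2w-1|<\alpha/16\}$ and $3t=\alpha/16$.

A pair that is not separated contributes $v(x_k)^2$. By statements 3 and 4, such pairs together contribute at least $(\alpha n/8)(\alpha/16)^2=4\tau n$. By statements 1 and 2, $S_m\ge2\tau n$, and $\Phi_n$ occurs. Thus $Q^\nu(\{r_M\ge\alpha n\}\setminus\Phi_n)=O(e^{-cn})$, and Lemma 2 completes the proof. $\square$

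## APPENDIX: STEP FUNCTIONS

The next result completes the characterization of ordinary consistency under a mild regularity assumption on $\mu$. It also shows that the second assertion of Theorem 1(b) does not extend to step functions.

PROPOSITION A.1. *Suppose that $\mu(I)\le C|I|^\alpha$ for all intervals $I$, where $C,\alpha>0$. The posterior is consistent at $f$ for every hierarchy prior if and only if either $A$ is thick, or $f$ is essentially a step function and $\mu(A)>0$.*

PROOF. By Theorem 1, and since $\mu$ is nonatomic, we need only consider ordinary step functions $f$.

*The case $\mu(A)>0$.* Fix $\nu$, and add dummy jump points so that $f$ has $m$ of them, where $\nu_m>0$. Use (7) with the set $G$ of functions with $m$ split points defined as follows. Each ordered split point is within $n^{-1/\alpha}$ of the corresponding jump point of $f$. Each height lies in a prescribed subinterval of $[1/n,1-1/n]$ of length $1/n$, all of whose points are within $2/n$ of the corresponding value of $f$.

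Then $-\log\pi^\nu(G)=O(\log n)$. For $g\in G$, we have $\mathrm{kl}(f,g)\le\log n$ everywhere. Outside a set of measure $O(1/n)$ we have $\mathrm{kl}(f,g)\le(f-g)^2/(g(1-g))\le8/n$. Hence $E_f[-\log L_n]=O(\log n)$. By (5), $L_n\ge e^{-(\log n)^2}$ with probability tending to one.

Let $\sigma=\operatorname{sign}(f-1/2)$ and $6t=\|f-1/2\|>0$. If $\kappa_{l,n}\ge\varepsilon$, then $l+1\ge\varepsilon n$, and every bin of $\mathcal D_l$ has mass at most $C(2/(\varepsilon n))^\alpha$. By Lemma 4(b) with $\lambda=\mu$, the event
$$\Big\{\kappa_{M,n}\ge\varepsilon,\ \Big|\int\sigma\,(g-1/2)\,d\mu\Big|>3t\Big\}$$
has prior probability at most $3e^{-c'n^\alpha}$ for some $c'>0$. By Markov's inequality and the bound on $L_n$, its posterior probability tends to zero in probability. On the rest of $\{\kappa_{M,n}\ge\varepsilon\}$ we have $|\int\sigma(g-f)\,d\mu|\ge3t$, and these events are negligible by Lemma 3(a). Corollary 7 gives consistency.

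*The case $\mu(A)=0$.* Here the argument is of the kind introduced in [7]. Under $\int P_g\,d\pi_m$, the average response converges a.s. to $\int g\,d\mu$, which a.s. differs from $1/2$. This law is therefore singular with respect to $P_f$, and $L_{m,n}\to0$ $P_f$-a.s. for fixed $m$. For fixed $n$, on the other hand, $L_{m,n}\to1$ a.s. as $m\to\infty$, because the covariates are distinct and lie in different cells with prior probability tending to one. Also $\kappa_{m,n}=1$ for large $m$.

Given $m_1<\dots<m_{j-1}$, choose $n_j\ge j$ so that $\max_{i<j}L_{m_i,n_j}\le4^{-j}$ with probability at least $1-1/j$. Then choose $m_j>m_{j-1}$ so that $\kappa_{m_j,n_j}=1$, and so that $L_{m_j,n_j}\ge1/2$ with probability at least $1-1/j$. For $\nu_{m_j}=2^{-j}$ we get $\Pi_{n_j}\{M<m_j\}\to0$ in probability. By Corollary 7, the posterior is inconsistent. $\square$
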